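# Minimax Optimal Recursive PAC-Bayes: One Confidence Budget for All Prior Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive PAC-Bayes certifies the last of a sequence of posteriors, each of which serves as the prior for the next. It bounds every update separately and adds up the bounds. Every update therefore contributes its own confidence width and its full KL term.

We prove a recursive bound in which the updates contribute variances rather than widths, the confidence term is paid once, and any intermediate KL term can be discounted or removed. The bound holds for all losses in $[0,1]$. It rests on an inequality showing that the evidence from different updates can be multiplied, although their validation sets overlap. We also prove a matching lower bound. For every data split and all KL budgets of at least logarithmic size, no valid certificate improves on the new bound by more than an absolute constant in the worst case. The original bound can have width $n^{-1/4}$ where the new one has width $\tilde O(n^{-1/2})$.

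## 1 Introduction

A PAC-Bayesian bound certifies a randomized classifier through its empirical loss and its Kullback-Leibler (KL) divergence from a prior. Learning the prior reduces the divergence, but takes data away from the bound. The Recursive PAC-Bayes bound of Wu, Zhang, Chérief-Abdellatif and Seldin (2024) puts these data back to use. It splits the sample into $T$ batches and updates the posterior after each. The change in loss at update $t$ is then estimated on batches $t,\dots,T$.

This leaves three problems. First, the $T$ estimates are combined by a union bound, as if all of them could err maximally at once. Second, each intermediate KL term is paid in full, even when later batches provide ample held-out data. Third, there is no lower bound to tell us how much confidence can be carried through a sequence of updates.

Our main contribution addresses all three. Let $n_t$ be the size of batch $t$, let $N_{t+1}$ be the number of later examples, and let $d_t$ be the disagreement between $\pi_{t-1}$ and $\pi_t$. To leading order, the deviation term of our bound is

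$$
\min_{\theta\in[0,1]^T}\sqrt{2\left(\sum_{t=1}^T\frac{d_t}{N_{t+1}+\theta_tn_t}\right)\left(\sum_{t=1}^T\theta_t\,\mathrm{KL}(\pi_t\|\pi_{t-1})+\ln\frac1\delta\right)}.
$$

We show that this expression, together with a second-order term from the last batch, determines the minimax width of a certificate. In a Gaussian regime the constant $2$ is exact. We also exhibit polynomial gaps to the original bound, whatever its scaling coefficients.

The later forms of Recursive PAC-Bayes that we know of (Seldin, 2025; Tasdighi et al., 2025) admit other losses and other stagewise inequalities, but keep the sum of separate bounds. Haddouche and Guedj (2022) change the prior inside one exponential moment, a technique we also use. Their results, and those of Friedman and Meir (2026), concern cumulative loss rather than the last posterior. Chugg et al. (2023) handle changing priors by a union bound. Bazinet et al. (2026) transfer a certificate between two predictors by measuring disagreement on additional data.

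Section 2 reviews the earlier bounds and explains the idea. Section 3 proves the product inequality, and Section 4 derives the new bound. Section 5 establishes optimality and the separation, and Section 6 discusses limitations.

## 2 From stagewise bounds to a joint bound

Let $\ell(h,z)\in[0,1]$ be a measurable loss on $\mathcal H\times\mathcal Z$, and let $L(h)=\mathbb E_{Z\sim\mathcal D}[\ell(h,Z)]$. An i.i.d. sample $S$ of size $n$ is split into batches $S_1,\dots,S_T$ of fixed sizes $n_t\ge1$. Write
$$U_t^{\rm train}=S_1\cup\dots\cup S_t,\qquad U_t^{\rm val}=S_t\cup\dots\cup S_T,\qquad N_t=|U^{\rm val}_t|,\qquad N_{T+1}=0.$$
A *learner* produces distributions $\pi_0,\dots,\pi_T$ on $\mathcal H$, where $\pi_t$ depends on the sample only through $U_t^{\rm train}$. We abbreviate $\mathrm{KL}_t=\mathrm{KL}(\pi_t\|\pi_{t-1})$ and $\tau=\ln(1/\delta)$.

Put $f_0=0$ and $f_t(z)=\mathbb E_{\pi_t}[\ell(h,z)]$ for $t\geq 1$, and let $L_t=\mathbb E_Z[f_t(Z)]$. We want to bound $L_T=\mathbb E_{\pi_T}[L(h)]$. The excess losses and the *disagreement* of update $t$ are
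$$g_t(h,z)=\ell(h,z)-f_{t-1}(z),\qquad g_t(z)=f_t(z)-f_{t-1}(z),\qquad \Delta_t=\mathbb E_{\pi_t}\mathbb E_Z|g_t(h,Z)|.$$
Thus $\Delta_1=L_1$. For the zero-one loss and $t\ge2$, $\Delta_t$ is the probability that independent draws from $\pi_t$ and $\pi_{t-1}$ incur different losses.

**Informed priors and excess losses.** Ambroladze et al. (2007) learn the prior on one part of the sample and evaluate the bound on the other. Mhammedi et al. (2019) also subtract the loss of a reference predictor, so that the KL term multiplies a small variance.

**Recursive PAC-Bayes.** Consider the zero-one loss, and draw an independent $h'\sim\pi_{t-1}$ for each example in $U_t^{\rm val}$. Let $\hat p_t,\hat p_t^+,\hat p_t^-$ be the frequencies on $U_t^{\rm val}$, averaged over $h\sim\pi_t$, of the events
$$\ell(h,Z)=1,\qquad \ell(h,Z)>\ell(h',Z),\qquad \ell(h,Z)<\ell(h',Z).$$
Let $\varepsilon_1=(\mathrm{KL}_1+\ln\frac{2T\sqrt n}{\delta})/n$, and $\varepsilon_t=(\mathrm{KL}_t+\ln\frac{6T\sqrt{N_t}}{\delta})/N_t$ for $t\ge2$. With $\mathrm{kl}^{-1,\pm}$ denoting the upper and lower inverses of the binary KL divergence, set
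$$P_t=\mathrm{kl}^{-1,+}(\hat p_t,\varepsilon_t),\qquad X_t=\mathrm{kl}^{-1,+}(\hat p_t^+,\varepsilon_t)-\mathrm{kl}^{-1,-}(\hat p_t^-,\varepsilon_t).$$

**Theorem 1** (Wu et al., 2024, Theorem 5). *Let $\gamma_t\in[0,1]$ depend only on $U_{t-1}^{\rm train}$. Define $B_1^{\rm RPB}=P_1$ and*
$$B_t^{\rm RPB}=(1-\gamma_t)P_t+\gamma_t\left(X_t+B_{t-1}^{\rm RPB}\right).$$
*With probability at least $1-\delta$, $L_t\le B^{\rm RPB}_t$ for all $t$.*

This is their formula rearranged. Their three binary components have frequencies $1-\hat p_t^-,\hat p_t,\hat p_t^+$ and weights $\gamma_t,1-\gamma_t,\gamma_t$. In this form it is clear that, for any coefficients,
$$B_T^{\rm RPB}\ge\min_{r}\Big\{P_r+\sum_{t>r}X_t\Big\}.\tag{1}$$
So the best the coefficients can do is select a stage $r$ at which to start.

**A joint bound (new).** We keep the nested validation sets of Wu et al. and use the identity $L_T=\sum_t(L_t-L_{t-1})$. Two observations drive the improvement.

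- On a fixed example, a zero-one loss cannot rise twice without falling in between. Nonzero excess losses therefore alternate in sign. This lets variances add, as they do in multilevel Monte Carlo with independent samples (Giles, 2008).
- For update $t$, the batch $S_t$ is a training set and $U_{t+1}^{\rm val}$ is a test set. If $S_t$ receives weight $\theta_t$, only $\theta_t\mathrm{KL}_t$ has to be paid. Combining training and test bounds goes back to Langford (2002), and the weighting resembles a power prior (Ibrahim and Chen, 2000).

## 3 A product inequality for successive excess losses

For $c\in[0,1)$ and $v\in[-1,1]$, write $v_\pm=\max\{\pm v,0\}$ and define
$$\Phi_c(v)=-v_+\ln(1-c)-v_-\ln(1+c).$$
For $v\in\{-1,0,1\}$ we have $e^{-\Phi_c(v)}=1-cv$, the usual factor in betting-based bounds (Waudby-Smith and Ramdas, 2024; Jang et al., 2023). Such factors are normally multiplied across examples. Here we multiply them across updates on the same example.

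**Lemma 2** (Product inequality). *Let $0\le c_1\le\dots\le c_k<1$, let $u_0,\dots,u_k\in[0,1]$, and let $v_t=u_t-u_{t-1}$. Then*
$$\exp\Big(-\sum_t\Phi_{c_t}(v_t)\Big)\le1-\sum_tc_tv_t.\tag{2}$$
*Consequently, if the $u_t$ are random with an arbitrary joint distribution,*
$$\mathbb E\exp\Big(\sum_t\big(c_t\mathbb E[v_t]-\Phi_{c_t}(v_t)\big)\Big)\le1.\tag{3}$$

*Proof.* First suppose that all $u_t\in\{0,1\}$. With $c_0=0$, put
$$s_j=\sum_{t\le j}c_tv_t=\sum_{t\le j}(c_t-c_{t-1})(u_j-u_{t-1}).$$
If $u_j=1$, then $s_j\ge0\ge v_{j+1}$. If $u_j=0$, then $s_j\le0\le v_{j+1}$. In both cases
$$(1-s_j)(1-c_{j+1}v_{j+1})=1-s_{j+1}+c_{j+1}s_jv_{j+1}\le1-s_{j+1}.$$
Induction gives $\prod_t(1-c_tv_t)\le1-s_k$, which is (2).

In general, draw $\omega$ uniformly from $[0,1]$ and put $u_t'=\mathbb 1(\omega<u_t)$. This is a continuous version of the threshold representation of Wu et al. (2024). The increment $v_t'$ equals $\operatorname{sign}(v_t)$ with probability $|v_t|$ and is zero otherwise. Hence $\mathbb E_\omega[v_t']=v_t$ and $\mathbb E_\omega[\Phi_c(v_t')]=\Phi_c(v_t)$. The binary case and Jensen's inequality give (2).

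Finally, with $\mu=\sum_tc_t\mathbb E[v_t]$, the left side of (3) is at most $e^\mu(1-\mu)\le1$. ∎

## 4 Joint Recursive PAC-Bayes bound

For weights $\theta\in[0,1]^T$ and a parameter $\lambda>0$, define
$$M_t=N_{t+1}+\theta_tn_t,\qquad c_t=\lambda/M_t.$$
Since $M_{t+1}\le N_{t+1}\le M_t$, the $c_t$ are nondecreasing, as Lemma 2 requires. We use the convention $0\cdot\infty=0$ and the standard change of measure inequality $\mathbb E_\rho[\varphi]\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi[e^\varphi]$.

**Theorem 3** (Joint Recursive PAC-Bayes bound). *Fix $\delta\in(0,1)$, $\theta\in[0,1]^T$ and $0<\lambda<M_T$. Define $B_0=\tau/\lambda$ and $B_t=B_{t-1}+\mathcal E_t$, where*
$$\mathcal E_t=\frac1\lambda\sum_{Z\in U_{t+1}^{\rm val}}\Phi_{c_t}(g_t(Z))+\frac{\theta_t}\lambda\Big(\sum_{Z\in S_t}\mathbb E_{\pi_t}\big[\Phi_{c_t}(g_t(h,Z))\big]+\mathrm{KL}_t\Big).$$
*For every learner, with probability at least $1-\delta$, simultaneously for all choices of the final posterior $\pi_T$,*
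$$\mathbb E_{\pi_T}[L(h)]\le B_T.$$

*Proof.* For $s=1,\dots,T$ define
$$a_s=\sum_{Z\in S_s}\sum_{t<s}\big(c_t(L_t-L_{t-1})-\Phi_{c_t}(g_t(Z))\big),$$
$$b_s(h)=\sum_{Z\in S_s}\big(c_s(L(h)-L_{s-1})-\Phi_{c_s}(g_s(h,Z))\big),\qquad Y_s=\mathbb E_{\pi_{s-1}}\big[e^{b_s(h)}\big].$$
Using $\lambda=c_t(N_{t+1}+\theta_tn_t)$ and then change of measure,
$$\lambda\Big(L_T-\sum_t\mathcal E_t\Big)=\sum_s\Big(a_s+\theta_s\big(\mathbb E_{\pi_s}[b_s(h)]-\mathrm{KL}_s\big)\Big)\le\ln G,\qquad G=\prod_se^{a_s}Y_s^{\theta_s}.$$
The variable $G$ does not involve $\pi_T$.

Let $\mathbb E_{s-1}$ denote expectation given $U_{s-1}^{\rm train}$. This conditioning fixes $f_0,\dots,f_{s-1}$ and $\pi_{s-1}$, and leaves the examples of $S_s$ i.i.d. Applying (3) on each example to $(f_0(Z),\dots,f_{s-1}(Z))$ gives $\mathbb E_{s-1}[e^{a_s}]\le1$. Applying it to the same sequence extended by $\ell(h,Z)$ gives $\mathbb E_{s-1}[e^{a_s+b_s(h)}]\le1$ for every $h$. By Tonelli's theorem, $\mathbb E_{s-1}[e^{a_s}Y_s]\le1$.

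Since $Y_s^{\theta_s}\le1-\theta_s+\theta_sY_s$, we obtain $\mathbb E_{s-1}[e^{a_s}Y_s^{\theta_s}]\le1$. The $s$-th factor of $G$ depends only on $U_s^{\rm train}$, so $\mathbb E[G]\le1$. Markov's inequality completes the proof. ∎

We can also *start at stage $r$*. To do so, condition on $U_{r-1}^{\rm train}$ and apply Theorem 3 to $S_r,\dots,S_T$, with initial prior $\pi_{r-1}$ and with $f_{r-1}$ replaced by $0$.

All parameters can be chosen after seeing the data at a logarithmic cost. Let $\mathcal G$ consist of the triples $(r,\lambda,\theta)$ in which each $M_t$ is either $N_{t+1}$ or one of $1,2,4,\dots$, and $\lambda\in\{\frac12,1,2,4,\dots\}$ is at most $M_T/2$. Let $B^*(\delta)$ be the minimum of $1$ and all the corresponding bounds, each computed at level $\delta/(2n^3)$.

**Corollary 4.** *With probability at least $1-\delta$, $L_T\le B^*(\delta)$. For the zero-one loss and $n_T\ge100$, the bound $\min\{B_T^{\rm RPB}(\delta),B^*(\delta/4)\}$ also holds with probability at least $1-\delta$.*

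*Proof.* The intervals $(N_{t+1},N_t]$ partition $(0,n]$. If the $t$-th contains $k_t$ of the numbers $1,2,4,\dots$, then there are at most $\prod_t(1+k_t)\le2^{\sum_t k_t}\le2n$ weight vectors. Each of $r$ and $\lambda$ takes at most $n$ values. Thus $|\mathcal G|\le2n^3$, and a union bound gives the first claim.

Theorem 1 is a union of PAC-Bayes-kl inequalities. Each follows by Markov's inequality from $\mathbb E[e^{N\,\mathrm{kl}(\hat p\|p)}]\le2\sqrt N$, with $N\ge n_T$. Maurer (2004, Theorem 1) bounds this moment by $e^{1/(12N)}\sqrt{\pi N/2}+2$, which is at most $\frac32\sqrt N$ for $N\ge100$. So Theorem 1 fails with probability at most $3\delta/4$, and the second claim follows. ∎

**Discussion**

- The second bound of Corollary 4 is no larger than that of Theorem 1 on any sample, at the same confidence level.
- Let $\hat g_t$ and $\hat d_t$ be the averages of the excess losses appearing in $\mathcal E_t$ and of their absolute values, with weight $\theta_t$ on $S_t$ and weight $1$ on $U_{t+1}^{\rm val}$. From $\Phi_c(v)\le cv+\frac{c^2|v|}{2(1-c)}$ we get
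$$B_T\le\sum_t\hat g_t+\frac{\lambda}{2(1-c_T)}\sum_t\frac{\hat d_t}{M_t}+\frac{\sum_t\theta_t\mathrm{KL}_t+\tau}{\lambda}.$$
For small $c_T$, balancing the last two terms gives the expression in the introduction.
- For $t<T$, the choice $\theta_t=0$ removes $\mathrm{KL}_t$. Intermediate divergences may therefore be infinite.
- To certify an intermediate $\pi_t$, treat $U_t^{\rm val}$ as the last batch. Level $\delta/T$ covers all $t$ at once.

## 5 Optimality

A *certificate* is any possibly randomized function $B$ of the loss, the split sample, and the full distributions $\pi_0,\dots,\pi_T$. It is *valid* if $\mathbb P(L_T>B)\le\delta$ for every data distribution and every learner.

Fix a split and finite budgets $K_t\ge30\ln n$ and $d_t\ge n^{-2}$. An *instance* consists of a loss, a distribution and a learner. It is *within budget* if $\mathrm{KL}_t\le K_t$ and $\Delta_t\le d_t$ almost surely for all $t$. Define truncated budgets $\bar d_t\le d_t$ by $\sum_{s\ge t}\bar d_s=\min\{1,\sum_{s\ge t}d_s\}$, and put
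$$V(\theta)=\sum_t\frac{\bar d_t}{M_t},\qquad C(\theta)=\sum_t\theta_tK_t+\tau,\qquad W=\min_{\theta\in[0,1]^T}\sqrt{2V(\theta)C(\theta)},$$
$$R(\delta)=\min\Big\{1,\;W+\frac{K_T+\tau}{n_T}\Big\}.$$

**Theorem 5** (Minimax width). *Let $\delta\le1/e$, and let $n$ exceed an absolute constant.*

1. *For suitable $r,\lambda,\theta$, depending only on the split, the budgets and $\delta$, every instance within budget satisfies $\mathbb E[(\min\{1,B_T\}-L_T)_+]\le6R(\delta)$.*
2. *The bound $B^*$, which does not use the budgets, satisfies $\mathbb E[(B^*(\delta)-L_T)_+]\le24R(\delta/(2n^3))$ on these instances.*
3. *For every valid certificate $B$ there is an instance within budget, with zero-one loss, on which $\mathbb P(B-L_T\ge R(\delta)/13)\ge1/5$.*
4. *Consider a sequence of problems with $n,\tau\to\infty$, $\sum_td_t\to0$, $\min_tK_t/\ln n\to\infty$ and $K_T+\tau=o(n_Td_T)$. For every fixed $\alpha\in(0,1)$ and every valid $B$, there are instances within budget on which, with probability tending to one,*
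$$B-L_T\ge(1-\alpha-o(1))W\qquad\text{and}\qquad B_T-L_T\le(1+o(1))W.$$
*Here $B_T$ uses the parameters $\lambda^*,\theta^*$ defined next.*

### 5.1 The optimal weights

The minimum defining $W$ is attained at some $\theta^*$ with $\theta_T^*>0$, because $VC\to\infty$ as $\theta_T\to0$. Evaluating $V$, $C$ and $M_t$ at $\theta^*$, put
$$\lambda^*=\sqrt{2C/V},\qquad c_t^*=\lambda^*/M_t,\qquad x_t^*=c_t^*\bar d_t,\qquad y_t=(c_t^*)^2\bar d_t/2.$$

**Lemma 6.** *We have $\sum_tx_t^*=W$ and $\sum_t\big(N_{t+1}y_t+(n_ty_t-K_t)_+\big)=\tau$.*

*Proof.* Direct substitution gives $\sum_tx_t^*=\lambda^*V=W$ and $\sum_tM_ty_t=C$. The pair $(\lambda^*,\theta^*)$ minimizes $\lambda V/2+C/\lambda$, whose derivative in $\theta_t$ there is $(K_t-n_ty_t)/\lambda^*$. Thus $\theta_t^*=0$ if $n_ty_t<K_t$, and $\theta_t^*=1$ if $n_ty_t>K_t$. Hence $(n_ty_t-K_t)_+=\theta_t^*(n_ty_t-K_t)$, and the second sum equals $\sum_tM_ty_t-\sum_t\theta^*_tK_t=\tau$. ∎

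Each term of the second sum is at most $\tau$, so
$$W\le\sum_t\sqrt{2d_t\min\Big\{\frac{K_t+\tau}{N_t},\frac{\tau}{N_{t+1}}\Big\}}.$$
Thus $W$ never exceeds the sum of the stagewise Bernstein widths, even if those are charged nothing for the union bound.

### 5.2 Upper bounds

*Proof of Theorem 5, parts 1 and 2.* First take $r=1$ and any parameters with $\lambda\le M_T/2$. Let $\mathcal E_t^-$ be $\mathcal E_t$ with $-g_t$ in place of $g_t$, and let $H=-L_T-\sum_t\mathcal E_t^-$. The proof of Theorem 3, with Lemma 2 applied to the sequences $1-u_t$, gives $\mathbb E[e^{\lambda H}]\le1$. Hence $\mathbb E[H_+]\le1/\lambda$. Moreover,
$$B_T-L_T=\frac\tau\lambda+H+\sum_t(\mathcal E_t+\mathcal E_t^-),$$
and for $c\le\frac12$,
$$0\le\Phi_c(v)+\Phi_c(-v)=-|v|\ln(1-c^2)\le\tfrac43c^2|v|.$$

On a held-out example, $\mathbb E|g_t(Z)|\le d_t$. On $S_t$ we use $\mathbb E[e^\xi]\le e^{2\mathbb E[\xi]}$ for $\xi\in[0,1]$. With change of measure and Jensen's inequality, this gives
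$$\mathbb E\sum_{Z\in S_t}\mathbb E_{\pi_t}|g_t(h,Z)|\le2n_td_t+K_t.$$
Therefore $\mathbb E[\mathcal E_t+\mathcal E_t^-]\le\frac83\lambda d_t/M_t+\frac73\theta_tK_t/\lambda$. Since $\tau\ge1$,
$$\mathbb E[(B_T-L_T)_+]\le3\Big(\lambda\sum_t\frac{d_t}{M_t}+\frac{C(\theta)}\lambda\Big).$$

If $\sum_td_t<1$, the sum on the right is $V(\theta)$. Otherwise start at the largest $r$ with $\sum_{t\ge r}d_t\ge1$. The first disagreement is then $L_r\le1$, and $1/M_r=\sum_{t\ge r}\bar d_t/M_r\le V(\theta)$. Also $\bar d_t=d_t$ for $t>r$. In both cases
$$\mathbb E[(B_T-L_T)_+]\le3\big(2\lambda V(\theta)+C(\theta)/\lambda\big).\tag{4}$$

At $(\lambda^*/2,\theta^*)$ the bracket in (4) equals $2W$. To enforce $\lambda\le M_T/2$, put $\sigma=\min\{1,n_T/\lambda^*\}$ and choose
$$\lambda=\sigma\lambda^*/2,\qquad\theta_t=\sigma\theta_t^*\ \ (t<T),\qquad\theta_T=\max\{\sigma\theta_T^*,2\lambda/n_T\}.$$
No ratio $\lambda/M_t$ increases. The term $\sum_t\theta_tK_t/\lambda$ grows by at most $2K_T/n_T$, and $\tau/\lambda$ grows by at most $2\tau/n_T$. This proves part 1.

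For part 2, make the same choice at level $\delta/(2n^3)$. If $\lambda<1$, the right side of (4) exceeds $1$ and the claim is trivial. Otherwise round each $M_t$, and the number $\lambda/2$, down to the nearest values allowed in $\mathcal G$. Each $M_t$ shrinks by a factor of at most $2$, and $\lambda$ shrinks by a factor between $2$ and $4$. The resulting triple lies in $\mathcal G$, and the right side of (4) grows by a factor of at most $4$. ∎

### 5.3 Lower bounds

The next lemma gives a condition under which update $t$ can hide an additional loss $x_t$ from every certificate. It is proved in Appendix A. All its implied constants are absolute.

**Lemma 7** (Hard instances). *Let $\alpha\in(0,1]$ and $e_t,x_t,k_t\ge0$. Assume that $x_t=0$ whenever $e_t=0$, and that $q=\sum_t(e_t+x_t)\in(0,\frac12]$. With $0/0=0$, put*
$$\beta_t=\frac{\alpha(1+\alpha)x_t^2}{2(1-q)e_t},\qquad\Psi=\sum_t\big(N_{t+1}\beta_t+(n_t\beta_t-\alpha k_t)_+\big).$$
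*For $\alpha=1$ one may use $\beta_t=2x_t$ instead. For large $n$ and every valid $B$ there is an instance with zero-one loss such that:*

- *(a) $\mathrm{KL}_t\le k_t+(12+2/\alpha)\ln n$ and $L_T=\sum_te_t+O(n^{-3})$.*
- *(b) $\mathbb E_{\pi_t}|g_t(h,z)|\le\xi_t(z)+4n^{-10}$, where the $\xi_t$ are indicators of fixed disjoint sets of probability $e_t+O(n^{-4})$.*
- *(c) $B-L_T\ge\sum_tx_t-O(n^{-3})$, except with probability at most $\exp\big(\frac{\Psi-\alpha\tau}{1+\alpha}\big)+O(1/n)$.*

*Proof of Theorem 5, part 3.* Take $\alpha=1$, $e_t=\bar d_t/4$ and $k_t=K_t/2$. By (a) and (b) the instance is within budget. We consider two choices of $x$, both with $q\le\frac12$.

The first is $x_t=x_t^*/(8\max\{1,W\})$. Then $\sum_tx_t=\min\{1,W\}/8$ and $\beta_t\le y_t/4$. Lemma 6 gives $\Psi\le\tau/2$.

The second is $x_T=\frac14\min\{1,(K_T+\tau)/n_T\}$ and $x_t=0$ for $t<T$. With $\beta_t=2x_t$ we again have $\Psi\le\tau/2$.

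One of the two choices has $\sum_tx_t\ge R(\delta)/12$, and $R(\delta)\ge1/n$. The exceptional probability in (c) is at most $e^{-1/4}+O(1/n)<4/5$. ∎

*Proof of Theorem 5, part 4.* Eventually $\bar d_t=d_t$. Lemma 6 gives $(c_T^*)^2\le2(K_T+\tau)/(n_Td_T)\to0$. So $(\lambda^*,\theta^*)$ is allowed in Theorem 3, and $W\le c_T^*\sum_td_t\to0$. Also $W\ge n^{-3/2}$.

Take $e_t=d_t-n^{-3}$, $x_t=(1-\alpha)x_t^*$ and $k_t=(1-\alpha)K_t$. Eventually the instance is within budget and, uniformly in $t$,
$$\beta_t=(1+o(1))\,\alpha(1+\alpha)(1-\alpha)^2y_t\le\alpha(1-\alpha)y_t.$$
By Lemma 6, $\Psi-\alpha\tau\le-\alpha^2\tau\to-\infty$. Part (c) now gives the claim about $B$.

For $B_T$, let $\kappa_t=-\ln(1-c_t^*)/c_t^*=1+(1+o(1))c_t^*/2$. Let $\hat\xi_t$ be the average of $\xi_t$ over $U_t^{\rm val}$, with weight $\theta_t^*$ on $S_t$. Since $\Phi_c(v)\le-|v|\ln(1-c)$ and $C(\theta^*)/\lambda^*=W/2$, part (b) gives
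$$B_T\le W/2+\sum_t\kappa_t(\hat\xi_t+4n^{-10}).$$
The right side has mean at most $\sum_td_t+(1+o(1))W$. Because the $\xi_t$ have disjoint supports, its variance is $O(V(\theta^*))=O(W^2/\tau)$. Finally, $L_T=\sum_td_t+O(n^{-2})$, and Chebyshev's inequality completes the proof. ∎

### 5.4 Comparison with the original bound

**Theorem 8** (Polynomial separation). *Fix $\delta\le1/e$ and let $n=m^2\to\infty$. For each split below there are instances with all $\mathrm{KL}_t=O(\ln n)$ on which*
$$\mathbb E[(B^*(\delta)-L_T)_+]=O(n^{-1/2}\ln^{3/2}n).$$
*On the same instances, with probability tending to one and for all $\gamma_2,\dots,\gamma_T\in[0,1]$:*

1. *$B_T^{\rm RPB}-L_T\ge n^{-3/8}$ for $m$ batches of size $m$;*
2. *$B_T^{\rm RPB}-L_T\ge n^{-1/4}$ for $n-m$ single examples followed by a batch of size $m$.*

*Proof.* Let $d=30\ln n/m$ in case 1 and $d=0$ in case 2. Let $Z$ be uniform on $[0,1]$. Take distinct hypotheses $h_0,\dots,h_T$, where up to a null set $h_t$ errs on $[0,\frac14]$ for even $t$ and on $[d,d+\frac14]$ for odd $t$. Let $\pi_t$ give unnormalized weight $1$ to $h_t$, weight $n^{-100}$ to $h_{t+1}$ if $t<T$, and weight $e^{-n^2}$ to every other hypothesis. Then $L_T=\frac14$ and $\mathrm{KL}_t=100\ln n+o(1)$.

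The instance is within the budgets $K_t=101\ln n$, $d_1=\frac14$, and $d_t=2d+n^{-2}$ for $t\ge2$. For $\theta=(0,\dots,0,1)$, at level $\delta/(2n^3)$, we have $V=O(\ln^2n/n)$ and $C=O(\ln n)$. Part 2 of Theorem 5 gives the claim about $B^*$.

With probability $1-o(1)$, every $h'$ drawn at stage $t$ equals $h_{t-1}$. Then $\hat p_t$ and, for $t\ge2$, $\hat p_t^\pm$ are within $O(n^{-100})$ of binomial frequencies with means $\frac14$ and $d$, respectively. By Chernoff's bound and a union bound, with probability $1-O(1/n)$ each such frequency is within $\sqrt{6p\ln n/N_t}\le p/2$ of its mean $p$.

For $0<p\le p'\le\frac12$ we have $\mathrm{kl}(p\|p')\le(p'-p)^2/p$. Hence $\mathrm{kl}^{-1,+}(p,\varepsilon)\ge p+\sqrt{p\varepsilon}$ whenever the right side is at most $\frac12$. Here $100\ln n/N_t\le\varepsilon_t=o(1)$. Using $\mathrm{kl}^{-1,-}(p,\varepsilon)\le p$ and $\sqrt{50}-2\sqrt6>2$, we obtain
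$$P_t\ge\tfrac14+\sqrt{\ln n/N_t},\qquad\text{and in case 1}\qquad X_t\ge\sqrt{d\ln n/N_t}.$$

In case 1, put $k=T-r+1$. The $r$-th expression in (1) exceeds $L_T$ by at least
$$\sqrt{\frac{\ln n}{m}}\cdot\frac{1+(k-1)\sqrt d}{\sqrt k}\ \ge\ \sqrt{\frac{\ln n}m}\;d^{1/4}\ \ge\ n^{-3/8}.$$

In case 2, $X_t\ge1-e^{-\varepsilon_t}-O(n^{-100})\ge1/N_t$. If $N_r\ge2m$, then $\sum_{t>r}X_t\ge\sum_{N=m}^{2m-1}1/N\ge\frac12$. Otherwise $P_r-L_T\ge\sqrt{\ln n/(2m)}\ge n^{-1/4}$. ∎

In these instances $\mathrm{KL}(\pi_t\|\pi_s)\ge n^2/2$ for $s\le t-2$, which rules out the obvious remedy of merging batches.

## 6 Discussion

We have determined, up to absolute constants, how tightly the last posterior of a sequence can be certified under KL and disagreement budgets. An explicit recursive bound attains this width. Several limitations and questions remain.

- The lower bound assumes $K_t\ge30\ln n$, which matches in order the overhead that Theorem 1 pays at each stage. Theorem 3 needs no such assumption, but we do not know the minimax width for smaller budgets.
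- The lower bound covers certificates that see the sample and the posteriors. Methods that rerun the learner or use extra unlabeled data are outside its scope.
- The tuning-free bound $B^*$ is optimal up to constants when $\delta\le1/n$. For larger $\delta$, the exact price of not knowing the budgets is open.
- The separations in Theorem 8 use a small last batch. We have not run experiments, and we have not measured the gain on geometric splits.
- The bounds use exact posterior expectations. Approximating these by sampling requires an additional concentration step, as it does for Theorem 1.

## Appendix A. Proof of Lemma 7

We compare two experiments. In one, each stage has a planted good update, and the learner selects it. In the other, all updates are bad, and the learner selects one that looks good on the current batch. The second selection rule is a likelihood encoder (Song et al., 2016). The comparison uses the standard moment method for planted models.

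**A random table.** Let $J=n^{10}$, $\mathcal Z=\{1,\dots,J\}$, $\mathcal H=\{0,1\}^{\mathcal Z}$ and $\ell(h,z)=h(z)$. This is classification with all labels equal to zero. Put
$$m_t=\lceil n^{2/\alpha}e^{k_t}\rceil,\qquad a_t=(e_t+x_t)/q,\qquad p_t=e_t/a_t\in(0,q],$$
with $p_t=q$ if $a_t=0$.

Independently for each $z$, draw a type $A(z)$ equal to $t$ with probability $a_t$. Then draw bits $\xi_{t,j}(z)$ for $t\le T$ and $j\le m_t$. They are independent Bernoulli$(q)$ if $t=A(z)$, and zero otherwise.

Define $w_{t,j}(z)=1$ if $A(z)\ne t$. If $A(z)=t$, let $w_{t,j}(z)$ equal $p_t/q$ when $\xi_{t,j}(z)=1$ and $(1-p_t)/(1-q)$ when $\xi_{t,j}(z)=0$. These weights lie in $(0,2]$ and have mean one given the type. For a subsample $U$, write $w_{t,j}(U)=\prod_{Z\in U}w_{t,j}(Z)$.

**The posteriors.** Let $\tilde\xi_{t,j}$ be $\xi_{t,j}$ with its entries on $U_{t-1}^{\rm train}$ erased, that is, set to zero. Given indices $j_1,\dots,j_T$, put $h_0=0$ and $h_t=h_{t-1}+\tilde\xi_{t,j_t}$. These functions belong to $\mathcal H$ because different stages use different types.

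Let $\nu$ be uniform on $\mathcal H$. Let $\nu_t$ be the law of $h_{t-1}+\tilde\xi_{t,j}$ for uniform $j$, and let $\nu_{T+1}=\nu$. For $0\le t\le T$ set
$$\pi_t=(1-2/J)\,\mathrm{Dirac}(h_t)+\nu_{t+1}/J+\nu/J.$$
Given the table, $\pi_t$ depends only on $U_t^{\rm train}$ and $j_1,\dots,j_t$. We have $\pi_{t-1}(h_t)\ge1/(Jm_t)$, and $\pi_{t-1}(h)\ge2^{-J}/J$ for every $h$. Hence
$$\mathrm{KL}_t\le\mathbb E_{\pi_t}\ln\frac1{\pi_{t-1}(h)}\le\ln(Jm_t)+\frac2J\ln(J2^J)\le k_t+(12+2/\alpha)\ln n.$$
Abbreviate $\xi_t=\xi_{t,j_t}$, $w_t=w_{t,j_t}$ and $w=\prod_tw_t$. By construction, $\mathbb E_{\pi_t}|g_t(h,z)|\le\xi_t(z)+4/J$.

**The two experiments.** Under a reference law $\mathbb P_0$, the table is drawn as above, and the indices and sample points are independent and uniform.

Under $\mathbb P_1$, the table and indices are drawn in the same way, and the sample is then drawn from $\mathcal D(z)\propto w(z)$. With $\bar w=\frac1J\sum_zw(z)$,
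$$d\mathbb P_1/d\mathbb P_0=\bar w^{-n}\prod_tw_t(S).$$

Under $\mathbb Q$, the data distribution is uniform, and $j_t$ is selected with probability proportional to $w_{t,j}(S_t)$. With $\bar w_t=\frac1{m_t}\sum_jw_{t,j}(S_t)$,
$$d\mathbb Q/d\mathbb P_0=\prod_tw_t(S_t)/\bar w_t.$$

Let $\bar L$ be the expected loss of $\pi_T$ under the uniform distribution, and let $E=\{B<\bar L\}$. Conditioning on the table and the randomness of the selection turns $\mathbb Q$ into an ordinary instance. Validity of $B$ therefore gives $\mathbb Q(E)\le\delta$.

**Regular tables.** Call the table and indices *regular* if the averages over $\mathcal Z$ of $w$, of each $w\xi_t$, and of $\sum_t\xi_t$ are within $n^{-4}$ of their means $1$, $e_t$ and $q$. Under $\mathbb P_1$, given the indices, each is an average of $J$ independent variables in $[0,2]$. By Chebyshev's inequality, regularity fails with probability at most $(T+2)n^8/J=O(1/n)$.

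A regular choice defines an instance with $\mathbb E_{\mathcal D}[\xi_t]=e_t+O(n^{-4})$ and $\max_z\mathcal D(z)\le3/J$. Erasure affects at most $n$ points. Therefore
$$L_T=\sum_te_t+O(n^{-3}),\qquad\bar L=q+O(n^{-4}).$$
This gives (a) and (b). It also shows that $B-L_T\ge\sum_tx_t-O(n^{-3})$ outside $E$. It remains to bound the probability of $E$.

**Change of measure.** Let $F$ be the event that the $n$ sample points are distinct. On a regular instance, $F$ fails with probability at most $3n^2/J$, and $\bar w^{-n}=1+O(1/n)$. Hence
$$\mathbb P_1(E,\text{ regular})\le O(1/n)+(1+O(1/n))\,\mathbb E_0\Big[\mathbb 1_{E\cap F}\prod_tw_t(S)\Big].$$
The event $E$ does not depend on the erased bits. On $F$, those bits enter the product only through the factors $w_t(U_{t-1}^{\rm train})$, which integrate to one. The last expectation therefore equals $\mathbb E_{\mathbb Q}[\mathbb 1_E\Lambda]$, where
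$$\Lambda=\mathbb 1_F\prod_t\bar w_t\,w_t(U_{t+1}^{\rm val}).$$
By Hölder's inequality, it is at most $\big(\delta^\alpha\,\mathbb E_{\mathbb Q}[\Lambda^{1+\alpha}]\big)^{1/(1+\alpha)}$.

**The moment of one weight.** Let $\phi(u)=u^{1+\alpha}-1-(1+\alpha)(u-1)$. Taylor's theorem gives $\phi(u)\le\frac{\alpha(1+\alpha)(u-1)^2}{2\min\{u,1\}}$. For fixed $z$,
$$\mathbb E_0[w_t(z)^{1+\alpha}]-1=a_t\Big(q\,\phi\Big(\frac{p_t}q\Big)+(1-q)\,\phi\Big(\frac{1-p_t}{1-q}\Big)\Big)\le\frac{\alpha(1+\alpha)a_t(q-p_t)^2}{2p_t(1-q)}=\beta_t.$$
For $\alpha=1$ the left side equals $x_t^2/((e_t+x_t)(1-q))\le2x_t$. This justifies the alternative choice of $\beta_t$.

At any $z$, at most one $w_t(z)$ differs from $1$. For exponents $\eta_t\in\{0,1,1+\alpha\}$ it follows that
$$\mathbb E_0\prod_tw_t(z)^{\eta_t}=1+\sum_t\big(\mathbb E_0[w_t(z)^{\eta_t}]-1\big)\le\exp\Big(\sum_{t:\,\eta_t=1+\alpha}\beta_t\Big).\tag{5}$$

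**The moment of $\Lambda$.** We have
$$\mathbb E_{\mathbb Q}[\Lambda^{1+\alpha}]=\mathbb E_0\Big[\mathbb 1_F\prod_tw_t(S_t)\,\bar w_t^{\,\alpha}\,w_t(U_{t+1}^{\rm val})^{1+\alpha}\Big].$$
Condition on a sample in $F$, the indices, the types, and the selected columns $\xi_t$. The remaining variables $w_{t,j}(S_t)$ are independent with mean one. By Jensen's inequality, the conditional mean of $\bar w_t^{\,\alpha}$ is at most
$$(1+w_t(S_t)/m_t)^\alpha\le1+m_t^{-\alpha}w_t(S_t)^\alpha.$$
Thus
$$\mathbb E_{\mathbb Q}[\Lambda^{1+\alpha}]\le\mathbb E_0\Big[\mathbb 1_F\prod_t\big(w_t(S_t)+m_t^{-\alpha}w_t(S_t)^{1+\alpha}\big)\,w_t(U_{t+1}^{\rm val})^{1+\alpha}\Big].$$
Expand the product. The table rows at distinct sample points are independent, so (5) applies to each point separately. Collecting the terms again gives
$$\mathbb E_{\mathbb Q}[\Lambda^{1+\alpha}]\le\prod_te^{N_{t+1}\beta_t}\big(1+m_t^{-\alpha}e^{n_t\beta_t}\big)\le(1+n^{-2})^Te^\Psi\le e^{\Psi+1/n}.$$

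We may assume $\Psi\le\alpha\tau$, since otherwise (c) is trivial. Combining the estimates,
$$\mathbb P_1(E\mid\text{regular})\le\exp\Big(\frac{\Psi-\alpha\tau}{1+\alpha}\Big)+O(1/n).$$
Some regular choice of table and indices satisfies the same bound, and it defines the required instance. ∎
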